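# THE BIRTH, SIZE AND SHAPE OF SPURIOUS GROUPS IN TRIMMED CLUSTER ANALYSIS

Claude

*Autonomous unpublished manuscript*

We determine what the TCLUST method does with the groups it does not need when the bound $c$ on the eigenvalue ratio grows with the sample size $n$. For separated normal populations in $\mathbb R^p$, possibly contaminated, there is a sharp threshold, an explicit multiple of $(n/\log n)^{2/p}$. Below it all the spare groups are empty, and above it all of them are filled with spurious clusters.

When $c$ is a larger power of $n$, we obtain the number of points in these clusters, the orders of their axes and the likelihood that they gain. They first have of order $\log n$ points and become flatter as $c$ grows. They later collapse to a bounded size, and finally to $\lfloor p/2\rfloor+1$ points. The collapse is governed by the consistency factor of the minimum covariance determinant estimator.

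**1. Introduction.** Clustering methods that allow different scatter matrices are exposed to spurious solutions. A few observations which happen to be close to one another, or to a flat, can receive a very large likelihood (Day [4]). The TCLUST method of García-Escudero, Gordaliza, Matrán and Mayo-Iscar [9] trims a proportion $\alpha$ of the data and bounds by a constant $c$ the ratio between the eigenvalues of the scatter matrices.

Two observations in [9] point in opposite directions. The remark following its Proposition 2 shows that a superfluous group may receive weight zero. Its Figure 2(a) shows that, for a large $c$, a superfluous group is spent on a handful of points. It is then natural to ask at which value of $c$ the first behavior turns into the second, and what the resulting group looks like.

Earlier work on the restrictions, reviewed in [8], is mainly concerned with existence and consistency. Consistency for a fixed restriction is proved in [9] and, in an affine equivariant setting, by Gallegos and Ritter [7]. Hathaway [13] asked how fast the restriction may be relaxed with $n$. For univariate mixtures with a known number of components, Tanaka [17] showed that ratios as large as $\exp(n^d)$, $d<1$, are allowed. Consistency, however, does not exclude groups with vanishing weight. These are handled in practice by monitoring the solutions as $c$ varies [2, 11], or by imposing a minimum group size (Tabor and Spurek [16]). The increments of the optimal likelihood are used to choose the number of groups in [10] and are calibrated by bootstrap in [12]. We know of no earlier result giving the threshold in $c$, the size of the spurious groups of the optimal solution, or the limit of these increments.

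We obtain all three, in every dimension and for every polynomial growth of $c$. The answer involves a competition between two kinds of spurious groups. Those of the first kind have of order $\log n$ points. Those of the second kind have a bounded number of points, in an exceptionally degenerate position. The first kind always appears first.

Several of our tools are adapted from other problems. Groups of logarithmic size are an instance of the Erdős–Rényi law [5], and their gain is given by a Cramér root, as for the maximal scores in Karlin and Altschul [14]. Scans over thin geometric objects were studied by Arias-Castro, Donoho and Huo [1]. The linear program on Wishart exponents that governs the bounded groups is that of Zheng and Tse [19]. Lemma A.2(i) is an inequality of the type called a central condition in van Erven et al. [18]. Here the Cramér root can be computed exactly, and it is the reciprocal of a familiar constant of robust statistics.

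Section 2 introduces the model. The main results are stated in Section 3, and Section 4 describes their consequences in the plane and for choosing the number of groups. The proofs are given in the Appendix.

**2. Spare groups and normal populations.** Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ with density $q$ in $\mathbb R^p$. Let $f(\cdot;\mu,\Sigma)$ be the normal density and $F_p$ the $\chi^2_p$ distribution function. Fix $\alpha\in(0,1)$ and put $n'=n-[n\alpha]$. The problem in [9] is to maximize

$$\sum_{j=1}^k\sum_{i\in G_j}\log\big(\pi_jf(X_i;\mu_j,\Sigma_j)\big)\tag{2.1}$$

over disjoint, possibly empty, groups $G_1,\dots,G_k$ with $n'$ points in all, and over weights, centers and scatter matrices subject to the following condition.

**(ER) Eigenvalue ratio:** The largest eigenvalue $M_n$ of the matrices $\Sigma_j$ is at most $c_n$ times the smallest one.

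Only nonempty groups need be considered in (ER). A *solution* is any global maximizer, and $\mathcal L_n(k)$ is the maximum. The *axes* $\sigma_1\ge\dots\ge\sigma_p$ of a normal density, or of a finite set, are the square roots of the eigenvalues of its covariance matrix. Throughout, $p$, $k$ and $P$ are fixed, and

$$c_n\to\infty,\qquad \log c_n=O(\log n).$$

We write "w.h.p." for "with probability tending to one."

The leading example is a single normal population, with any covariance matrix and any $\alpha$. More generally, we allow $k_0$ populations with different weights and scatters, together with noise.

**(NC) Normal cores:** There are disjoint ellipsoids

$$E_j=\{x:(x-\mu_j^0)'(\Sigma_j^0)^{-1}(x-\mu_j^0)\le r_j^2\},\qquad j=1,\dots,k_0,$$

of total probability $1-\alpha$, such that $q$ is a positive multiple of $f(\cdot;\mu_j^0,\Sigma_j^0)$ on a neighborhood of $E_j$. With

$$\rho_j=\frac{F_{p+2}(r_j^2)}{F_p(r_j^2)},\qquad \pi_j^0=\frac{P(E_j)}{1-\alpha},\qquad D_j^0=\pi_j^0f(\cdot;\mu_j^0,\rho_j\Sigma_j^0),$$

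the value $R$ of $D_j^0$ on the boundary of $E_j$ does not depend on $j$.

Here $D_j^0$ is the weighted normal fit to the core $E_j$. The last requirement says that the radii are those produced by the trimming rule of TCLUST, and it is void for $k_0=1$. The number $1/\rho_j$ is the consistency factor of the minimum covariance determinant estimator at coverage $F_p(r_j^2)$ (Croux and Haesbroeck [3]). Let $q_j$ be the value of $q$ on the boundary of $E_j$.

**(SN) Separation and noise:** There are balls $B_j\supset E_j$ such that $q\le q_j$ on $B_j\setminus E_j$, and $q\le\frac12\min_jq_j$ outside the balls. The distance between any two balls is at least $L$ times their largest diameter, where $L=L(p,r_1,\dots,r_{k_0})$ is the constant in Lemma A.2. Also, $q(x)\le Ce^{-\|x\|^2/C}$ for some $C$.

Both conditions are assumed from now on. They hold for every normal distribution. They also cover distant normal populations, truncated anywhere beyond their cores, with thin noise between them.

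PROPOSITION 1 (Consistency). *Let $k\ge k_0$. After relabeling, the parameters $(\pi_j,\mu_j,\Sigma_j)$ of any solution converge in probability to $(\pi_j^0,\mu_j^0,\rho_j\Sigma_j^0)$ for $j\le k_0$. W.h.p. the other groups have at most $C\log n$ points.*

We call the first $k_0$ groups the *main* groups and the others the *spare* groups. Our subject is the spare groups, and the increment

$$\Delta_n=\mathcal L_n(k)-\mathcal L_n(k-1),\qquad k>k_0.$$

**3. The threshold and the two kinds of spurious groups.** Label the populations so that the first is the most heavily trimmed, that is, $r=r_1$ is the smallest radius. Then $\rho=\rho_1$ is the smallest of the $\rho_j$. Let $M$ be the largest eigenvalue of the matrices $\rho_j\Sigma_j^0$, and put

$$h_*=(1-\alpha)R,\qquad w_j=\frac{q_j}{h_*}=\frac{\rho_j^{p/2}e^{(1/\rho_j-1)r_j^2/2}}{F_p(r_j^2)},\qquad w=w_1,\qquad \beta=\frac{r^2}{2\rho}-\frac p2-1.$$

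For $s,t>0$ define

$$K(s,t)=(2\pi)^{-p/2}\int\big(e^{t(s-\|x\|^2/2)}-1\big)_+dx=t^{-p/2}e^{ts}F_{p+2}(2ts),\tag{3.1}$$

$$J(s)=\max_{t\ge0}\{te^s-wK(s,t)\},\qquad I=\inf_{s>0}J(s),$$

with $K(s,0)=0$. The constants $\beta$ and $I$ are positive (Lemma A.1).

PROPOSITION 2 (Threshold). *Let $k>k_0$ and*

$$c_n^*=2\pi M\Big(\frac{Ih_*\,n}{\log n}\Big)^{2/p}.$$

(i) *If $\limsup c_n/c_n^*<1$, then w.h.p. every solution has exactly $k_0$ nonempty groups.*

(ii) *If $\liminf c_n/c_n^*>1$, then w.h.p. every solution has $k$ nonempty groups. If also $c_n=O(c_n^*)$, each spare group has of order $\log n$ points and all its fitted axes are of order $(\log n/n)^{1/p}$.*

Thus spurious groups are born round. To follow them further, suppose that

$$c_n=n^{2b+o(1)},\qquad b>1/p.\tag{3.2}$$

Let $\psi$ be the piecewise linear function on $[0,p]$ whose value at an integer $d$ is $(d+1)(p-d)$, the dimension of the family of $d$-flats in $\mathbb R^p$. For real $d\in[0,p]$, put

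$$a_l(d)=b\min\{1,(l-d)_+\},\qquad l=1,\dots,p.$$

A group with axes $n^{-a_l(d)}$ may be regarded as $d$-dimensional. It has $\lfloor d\rfloor$ long axes, at most one intermediate axis, and the others are as short as (ER) permits. For $m=1,2,\dots$ define

$$d_m=\min\{d\in[0,p]:m(b(p-d)-1)\le b\psi(d)\},\qquad \gamma_m=m(b(p-d_m)-1),$$

and put

$$d_\infty=p-\frac1b,\qquad \gamma_\infty=\frac{b\,\psi(d_\infty)}{\rho}.$$

As $m\to\infty$, we have $d_m\to d_\infty$ and $\limsup\gamma_m\le\rho\gamma_\infty<\gamma_\infty$. Hence

$$\gamma=\max_{1\le m\le\infty}\gamma_m$$

is attained on a finite set $\mathcal M$ of indexes, which may contain $\infty$.

PROPOSITION 3 (Size and shape). *Let $k>k_0$ and assume (3.2). Then $\Delta_n/\log n\to\gamma$ in probability. Moreover, for every $\varepsilon>0$, w.h.p. each spare group of each solution satisfies, for some $m\in\mathcal M$:*

(i) *it has exactly $m$ points if $m<\infty$, and between $(\gamma/\beta-\varepsilon)\log n$ and $(\gamma/\beta+\varepsilon)\log n$ points if $m=\infty$;*

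(ii) *its $l$th fitted axis lies between $n^{-a_l(d_m)-\varepsilon}$ and $n^{-a_l(d_m)+\varepsilon}$, for $l=1,\dots,p$.*

REMARK 1. The function $\psi$ is nondecreasing on $[0,\lfloor p/2\rfloor]$, and $\gamma_m\le b\psi(d_m)$ with $d_m\le d_\infty$ for finite $m$. Therefore $\mathcal M=\{\infty\}$ whenever $1/p<b\le1/\lceil p/2\rceil$. In this range, whatever the trimming level, spurious groups have logarithmic size and their dimension $p-1/b$ increases with $c$.

REMARK 2. For large $b$, the numbers $\gamma_m$ with $p<m\le\infty$ stay bounded, while $\gamma_1=pb-1$ and

$$\gamma_m=m(p+1-m)\,b+\frac{m(2m-p-2)}{p+2-m},\qquad 2\le m\le p.$$

Hence $\mathcal M=\{\lfloor p/2\rfloor+1\}$ for all large $b$. For even $p$, the second term breaks the tie with $m=p/2$.

**4. Some consequences.** Table 1 gives the content of Proposition 3 for $p=2$, the dimension of Figure 2 in [9].

TABLE 1. *Spurious groups in the plane when $c_n=n^{2b+o(1)}$ (axes up to factors $n^{o(1)}$)*

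| Range | Number of points | Axes | $\lim\Delta_n/\log n$ |
|---|---|---|---|
| $1/2<b\le1$ | $\sim\frac{2b}{\rho\beta}\log n$ | $n^{b-1},\ n^{-b}$ | $2b/\rho$ |
| $1\le b<1/\rho$ | $\sim\frac{2}{\rho\beta}\log n$ | $1,\ n^{-1}$ | $2/\rho$ |
| $b>1/\rho$ | $m$, with $2\le m\le\frac{2b}{b-1}$ | $n^{b-1-2b/m},\ n^{-b}$ | $2b$ |

The round groups of Proposition 2 stretch into needles, and then into long alignments. At $c=n^{2/\rho}$ they collapse to a few points. For $b>\max(3,1/\rho)$ only pairs remain.

For a spherical bivariate normal population and $\alpha=0.1$, the formulas give $\rho\approx0.744$, $\beta\approx1.09$, $w\approx1.82$ and $I\approx0.99$. Thus $c_n^*\approx0.04\,n/\log n$, which is about 11 for $n=2000$. Limits on a logarithmic scale are approached slowly, so this figure only suggests an order of magnitude. It is, however, within the range of values of $c$ used in [9].

Suppose next that $k\in\{k_0,\dots,k_{\max}\}$ is chosen by maximizing $\mathcal L_n(k)-\eta k\log n$. By Proposition 3, w.h.p. the choice is $k_0$ if $\eta>\gamma$ and $k_{\max}$ if $\eta<\gamma$. Counting parameters as in BIC gives $\eta=3$ in the plane. This penalty always fails for $b>3/2$. If $\rho<2/3$, as happens for a normal population with $\alpha\ge0.15$, it already fails for $b>\max(1/2,3\rho/2)$.

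REMARK 3. The results concern global maximizers, which an algorithm need not find. For $k_0>1$, condition (NC) excludes mixtures whose tails reach the other cores. We do not treat the case $c_n/c_n^*\to1$, nor the relative frequencies of the types when $\mathcal M$ has several elements.

## APPENDIX: PROOFS OF THE THRESHOLD AND OF THE CLASSIFICATION

The letter $C$ denotes constants independent of $n$, and $\varphi$ denotes a normal density, with *volume* $v(\varphi)=(2\pi)^{p/2}|\Sigma|^{1/2}$. W.h.p. $\max_i\|X_i\|\le C\sqrt{\log n}$. Each probabilistic estimate below holds w.h.p. for any fixed tolerance. Letting the tolerances decrease slowly, we may assume that countably many estimates hold together with $o(1)$ errors. We then argue along arbitrary sequences of such samples and of their solutions, passing to subsequences when needed.

Put $H=\max(R,D_1^0,\dots,D_{k_0}^0)$ and $h=(1-\alpha)H$. Both are bounded above and away from zero, and $\log h$ is Lipschitz. Let $B_0$ be the complement of the balls $B_j$. Conditions (NC) and (SN) give

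$$q\le q_j(H/R)^{\rho_j}\quad\text{on }B_j\cup B_0,\quad\text{with equality on }E_j.\tag{A.1}$$

We write $\Phi_t(y)=(y^t-1)_+/t$, which is nondecreasing in $t$.

**A.1. An exponential inequality.** For $0<t<1$, put

$$\zeta(t)=\max_{s>0}e^{-s}K(s,t)/t,\qquad \Lambda(t)=t\,(w\zeta(t)-1).$$

LEMMA A.1. *The function $\zeta$ is differentiable and strictly increasing. For $t=\rho_j$ the maximum is attained at $s_j=r_j^2/(2\rho_j)$, and $w_j\zeta(\rho_j)=1$. Consequently $w_j\le w$, $\Lambda(\rho)=0$ and $\Lambda<0$ on $(0,\rho)$. Moreover, $\Lambda'(\rho)=\beta>0$ and $I>0$.*

PROOF. With $z=ts$, the function to be maximized is

$$t^{-p/2-1}e^{-(1/t-1)z}F_{p+2}(2z).$$

It is strictly log-concave in $z$ and vanishes at both ends. Since $\frac d{dz}F_{p+2}(2z)=F_p(2z)-F_{p+2}(2z)$, its unique maximizer solves $F_{p+2}(2z)/F_p(2z)=t$. For $t=\rho_j$ this gives $z=r_j^2/2$, and substitution yields $w_j\zeta(\rho_j)=1$.

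By the envelope theorem, $t\zeta'(t)/\zeta(t)=z/t-p/2-1$. This is positive. Indeed, $pt$ is the mean of $\|x\|^2$ under the standard normal law conditioned on $\|x\|^2\le2z$, which is less than its mean $2zp/(p+2)$ under the uniform law on that ball. Finally, $J(s)\ge-e^s\Lambda(t)\ge-\Lambda(t)>0$ for any $t<\rho$. $\square$

LEMMA A.2. *If $L$ is large enough, the following hold.*

(i) *If $H_\theta=\max(R,\pi_1\varphi_1,\dots,\pi_k\varphi_k)$ with $\sum\pi_i\le1$, then $E_P(H_\theta/H)^\rho\le1$.*

(ii) *For all $t$ in a neighborhood of $\rho$, all $\nu>0$ and all $\varphi$,*

$$E_P\Phi_t(\nu\varphi/H)\le(1-\alpha)\,\nu\, w\zeta(t).$$

PROOF. Put $y=\nu\varphi/R$ and $s=\log\max y$. We may assume $s>0$. A change of variables gives

$$q_j\int\Phi_t(y)\,dx=(1-\alpha)\nu w_j\,e^{-s}K(s,t)/t\le(1-\alpha)\nu w_j\zeta(t).\tag{A.2}$$

Equality holds when $\nu\varphi=D_j^0$ and $t=\rho_j$.

Fix $t_1\in(\max_j\rho_j,1)$, and choose $s^*$ so that $we^{-s}K(s,t_1)/t_1\le1/(8k_0)$ for $s\ge s^*$. Take $L=16k_0w\sqrt{2s^*}$. Call $y$ *long* if the ellipsoid $\{y>1\}$ meets two of the balls. For a long $y$,

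$$q_j\int_{B_j}\Phi_t(y)\,dx\le\frac{(1-\alpha)\nu}{8k_0},\qquad t\le t_1.\tag{A.3}$$

For $s\ge s^*$ this follows from (A.2). For $s<s^*$, the ellipsoid has diameter $2\sqrt{2s}\,\sigma_1\ge L\operatorname{diam}B_j$. Hence $\int_{B_j}\varphi\le\operatorname{diam}B_j/\sigma_1\le2\sqrt{2s^*}/L$, and (A.3) follows from $\Phi_t(y)\le y$.

(i) The function $(x^t-1)/t$ is nondecreasing in $t$ for every $x>0$, and $H_\theta\ge H$ outside the cores. So (A.1) gives, on $B_j$,

$$q\,\frac{(H_\theta/H)^\rho-1}{\rho}\le q_j\big[\Phi_{\rho_j}(H_\theta/R)-\Phi_{\rho_j}(H/R)\big].$$

By the equality case of (A.2), the subtracted terms integrate to a total of $1-\alpha$. Also, $\Phi_t(H_\theta/R)\le\sum_i\Phi_t(\pi_i\varphi_i/R)$. It therefore suffices to show that every $y$ satisfies

$$\sum_{j=1}^{k_0}q_j\int_{B_j}\Phi_{\rho_j}(y)\,dx+\int_{B_0}q\,\Phi_\rho(y)\,dx\le(1-\alpha)\nu.$$

If $\{y>1\}$ meets no ball other than $B_j$, the left side is at most $q_j\int\Phi_{\rho_j}(y)$, and (A.2) applies. If $y$ is long, (A.3) and the bound $q\le q_1/2$ on $B_0$ show that it is at most $(\frac18+\frac12)(1-\alpha)\nu$.

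(ii) Differentiation shows that $x\mapsto x^{\rho_j}\Phi_t(y/x)$ is nonincreasing on $x\ge1$ when $(\rho_j-t)y^t\le\rho_j$. Under this condition, which always holds for $t\ge\rho_j$, (A.1) gives

$$q\,\Phi_t(\nu\varphi/H)\le q_j\Phi_t(y)\quad\text{on }B_j\cup B_0.\tag{A.4}$$

Suppose that $\{y>1\}$ meets no ball other than $B_j$. We claim that, for $t$ near $\rho_j$, the expectation in (ii) is at most $(1-\alpha)\nu w_j\zeta(t)$. If $s\le s^*$ or $t\ge\rho_j$, this follows from (A.4) and (A.2). Otherwise, replace $t$ by $\rho_j$ and use the choice of $s^*$ to get the smaller bound $(1-\alpha)\nu/8$.

The claim proves (ii) if $\rho_j=\rho$. If $\rho_j>\rho$, apply it at a fixed $t_j\in(\rho,\rho_j)$, where $w_j\zeta(t_j)<1$. Then use monotonicity in $t$ and the fact that $w\zeta(t)\to1$ as $t\to\rho$.

Finally, let $y$ be long. On each $B_j$, use (A.4) and (A.3) with exponent $\max(t,\rho_j)$. On $B_0$, use $q\le q_1/2$ and (A.2). The resulting bound is $(1-\alpha)\nu(\frac18+\frac12w\zeta(t))$, which suffices for $t$ near $\rho$. $\square$

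**A.2. Reduction to a search for dense subsets.**

LEMMA A.3. *W.h.p. every solution has $1/C\le M_n\le C\log n$. Each nonempty group has weight $|G_j|/n'$, its center is its sample mean, and $\Sigma_j$ is its sample covariance matrix with the eigenvalues truncated to $[M_n/c_n,M_n]$. The convergence in Proposition 1 holds, so the spare groups have $o(n)$ points.*

PROOF. The weights and centers are clear. Once the interval is fixed, each $\Sigma_j^{-1}$ maximizes a strictly concave function on a convex set, and the maximizer is given by truncation (see [6]).

If $M_n$ exceeded all the sample eigenvalues, lowering the fitted eigenvalues to the largest of these would increase (2.1) and preserve (ER). Hence $M_n\le C\log n$. Multiplying all the $\Sigma_j$ by a common factor also preserves (ER). So the mean squared Mahalanobis distance from the retained points to their centers is $p$. As $q$ is bounded, there is $\delta>0$ such that w.h.p. no $k$ balls of radius $\delta$ contain $n'/2$ points. Hence $p\ge\delta^2/(2M_n)$.

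At any parameter $\theta$, (2.1) is at most $n'\log R+\sum_{i\le n}\log(H_\theta(X_i)/R)$. The functions $D_j^0$ satisfy (ER) for large $n$, and the cores contain $n'+O_P(\sqrt n)$ points. So these functions attain the corresponding bound, with $H$ in place of $H_\theta$, up to $o(n)$. A solution therefore satisfies

$$\sum_{i\le n}\log(H_\theta/H)(X_i)\ge-o(n).\tag{A.5}$$

Its nonzero weights are multiples of $1/n'$, its centers are bounded by $C\sqrt{\log n}$, and its axes lie in $[n^{-C},n^C]$. Thus a deterministic set of $n^C$ parameters approximates $\log H_\theta$ within $o(1)$ on the ball containing the sample.

For a parameter in this set, let $\chi=(H_\theta/H)^{\rho/2}$. Lemma A.2(i) gives $E\chi\le1-\frac12E(\chi-1)^2$. If $E(\chi-1)^2\ge\eta$, Markov's inequality shows that $\sum\log\chi(X_i)\ge-\eta n/4$ has probability at most $e^{-\eta n/4}$. A union bound and (A.5) show that, for the solutions, $H_\theta/H\to1$ in measure on the cores.

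Take a closed ball in the interior of $E_j$. On a fixed fraction of its volume, one of the quadratic polynomials $\log(\pi_i\varphi_i/D_j^0)$ is $o(1)$. Its coefficients must then tend to zero. Otherwise, after normalization, they would converge to those of a nonzero polynomial vanishing on a set of positive measure. Thus each $D_j^0$ is the limit of a fitted component. These components are distinct and their limiting weights add up to one. $\square$

For a set $S$ of $m$ observations, define its *score* under $\varphi$ by

$$\Gamma(S,\varphi)=\sum_{i\in S}\log\frac{m\varphi(X_i)}{n\,h(X_i)}-m.$$

For a spare group $G$, let $\varphi_G$ be its normal fit with the eigenvalues truncated only from below, at $M_n/c_n$. Write $\Gamma(G)=\Gamma(G,\varphi_G)$, which is at least the score under the fitted density. The mean squared Mahalanobis distance under $\varphi_G$ is at most $p$, so

$$\Gamma(G)=m\Big[\log\frac mn-\sum_l\log\sigma_l(\varphi_G)+O(1)\Big],\qquad m=|G|.\tag{A.6}$$

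The fitted axes are $\min(\sigma_l(\varphi_G),M_n^{1/2})$, so it is enough to study those of $\varphi_G$.

LEMMA A.4. (i) *Every nonempty spare group $G$ of a solution with $k$ groups satisfies $0\le\Delta_n\le\Gamma(G)+o(|G|)$.*

(ii) *Consider a solution with $k-1$ groups and largest eigenvalue $M_n'$. Let $S$ have $o(n)$ points and be disjoint from its spare groups, and let $\varphi$ have eigenvalues in $[M_n'/c_n,M_n']$. Then $\Delta_n\ge\Gamma(S,\varphi)-o(|S|)$.*

PROOF. Clearly $\Delta_n\ge0$. With optimal weights, the weights contribute $\sum_j|G_j|\log(|G_j|/n')$ to (2.1). Changing the size of the $j$th main group by $\delta=o(n)$ changes this by $\delta(\log\pi_j^0+1+o(1))$. Also, the fitted functions $\pi_j\varphi_j$, $j\le k_0$, converge uniformly to $D_j^0$. Fix $\eta>0$.

(i) Dissolve $G$. Move each of its points lying in a core to the corresponding main group. Trim each of its other points, and add instead to a main group $j$ a previously trimmed point with $D_j^0\ge e^{-\eta}R$. There are enough such points because $P(\max_jD_j^0\ge e^{-\eta}R)>1-\alpha$. For each $i\in G$, the main groups gain at least $\log H(X_i)+1-\eta-o(1)$. The result is admissible with $k-1$ groups.

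(ii) Make $S$ a new group with density $\varphi$. For each point of $S$ that was trimmed, trim instead a point of a main group, not in $S$, with $H\le e^\eta R$. There are enough such points because $P(H>e^\eta R)<1-\alpha$. For each $i\in S$, the main groups lose at most $\log H(X_i)+1+\eta+o(1)$.

In both cases the conclusion follows by letting $\eta\to0$. $\square$

To take suprema over $\varphi$ we use the affine invariant measure $d\lambda=|\Sigma|^{-(p+2)/2}d\mu\,d\Sigma$. In spectral coordinates, $d\Sigma$ has the factor $\prod_{i<l}(\sigma_i^2-\sigma_l^2)$. Hence the density of $\lambda$ with respect to $d\mu$, the Haar measure of the eigenvectors and $\prod d\log\sigma_l$ is at most $CW$, where

$$W(\varphi)=\prod_l\sigma_l^{\,p-2l}.$$

It is at least $W/C$ when consecutive axes differ by a factor of 2 or more. If $\sigma_l=n^{-a_l}$, then $W=n^{N(a)}$, with

$$N(a)=\sum_l(2l-p)a_l.$$

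Let $V_\varepsilon(\varphi)$ be the set of normal densities $\tilde\varphi\ge e^{-\varepsilon}\varphi$ with $\Sigma\preceq\tilde\Sigma\preceq2\Sigma$ and center within Mahalanobis distance 1 of that of $\varphi$. It contains a neighborhood of a slight dilation of $\varphi$. By invariance, its $\lambda$-measure is a positive constant depending only on $\varepsilon$ and $p$. Put

$$Z(m,\varphi)=\sum_{i\le n}\log_+\frac{m\varphi(X_i)}{n\,h(X_i)}-m.$$

For $|S|=m$ and $\tilde\varphi\in V_\varepsilon(\varphi)$, we have

$$\Gamma(S,\varphi)-\varepsilon m\le\Gamma(S,\tilde\varphi)\le Z(m,\tilde\varphi).\tag{A.7}$$

LEMMA A.5. *Fix $t$ near $\rho$ and $\varepsilon>0$. W.h.p., for all sets $S$ and all $\varphi$ with center bounded by $C\sqrt{\log n}$ and axes in $[n^{-C},C\sqrt{\log n}]$,*

$$t\,\Gamma(S,\varphi)\le\log W(\varphi)+(\Lambda(t)+2\varepsilon)|S|+2\varepsilon\log n.$$

PROOF. Lemma A.2(ii), with $\nu=m/(n(1-\alpha))$, gives $Ee^{tZ(m,\varphi)}\le e^{m\Lambda(t)}$. Let $\mathcal F$ be a class of the same form with a larger $C$, so that it contains all the sets $V_\varepsilon(\varphi)$. Then

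$$\sum_{m\ge1}e^{-m(\Lambda(t)+\varepsilon)}\int_{\mathcal F}e^{tZ(m,\tilde\varphi)}\,W(\tilde\varphi)^{-1}d\lambda(\tilde\varphi)$$

has expectation at most a power of $\log n$, and is w.h.p. at most $n^\varepsilon$. Keep only the term $m=|S|$ and restrict the integral to $V_\varepsilon(\varphi)$. There $W(\tilde\varphi)\le CW(\varphi)$, and (A.7) concludes the proof. $\square$

PROOF OF PROPOSITION 1. Only the bound on the sizes remains. A nonempty spare group has $\Gamma(G)\ge-o(|G|)$ by Lemma A.4(i), and $\log W(\varphi_G)\le C\log n$. Lemma A.5, with $t<\rho$ and $2\varepsilon<-\Lambda(t)$, gives $|G|\le C\log n$. $\square$

**A.3. Existence of dense subsets.** The next two lemmas produce $\log^2n$ disjoint candidates. By Proposition 1, at least one of them avoids the spare groups, as Lemma A.4(ii) requires.

LEMMA A.6. *Fix $m\ge2$ and put $\ell=\min(m-1,p)$.*

(i) *For every $\varepsilon>0$, w.h.p. all sets $S$ of $m$ observations satisfy $\prod_{l\le\ell}\sigma_l(S)^{m+p-2l}\ge n^{-m-\varepsilon}$.*

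(ii) *If $0<a_1<\dots<a_\ell$ and $\sum_{l\le\ell}(m+p-2l)a_l<m$, then w.h.p. there are $\log^2n$ disjoint sets of $m$ observations with $\sigma_l(S)\le n^{-a_l}$ for all $l\le\ell$.*

PROOF. Consider first $m$ standard normal vectors. Their mean, their axes, and the matrix $V$ of left singular vectors of the centered data are independent. The matrix $V$ is a uniform $\ell$-frame orthogonal to the vector $\mathbf 1$ of ones. By the Wishart eigenvalue density [15], the density of $(\log\sigma_l)_{l\le\ell}$ is proportional to

$$\prod_l\sigma_l^{|m-1-p|+1}e^{-m\sigma_l^2/2}\prod_{i<l}(\sigma_i^2-\sigma_l^2).$$

This is at most $e^{-m\sigma_1^2/2}\Pi$, where $\Pi=\prod_{l\le\ell}\sigma_l^{m+p-2l}$. It is at least $\Pi/C$ if $\sigma_1\le1$ and consecutive axes differ by a factor of 2 or more.

(i) It follows that $E\,\Pi^{\eta-1}<\infty$ for $0<\eta<1$. The same holds under $P$, since $q$ is bounded by a multiple of a spherical normal density. Apply Markov's inequality with a small $\eta$, and a union bound over the at most $n^m$ sets.

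(ii) Put $\delta_l=n^{-a_l}$, $Q_i=\prod_{l=1}^p\delta_{\min(l,i)}$ for $i<m$, and $P_i=Q_1\cdots Q_{i-1}$. Then $P_m=\prod_{l\le\ell}\delta_l^{m+p-2l}$. Call a set of $m$ points *good* if, for every $l\le\ell$, we have $\sigma_l\le\delta_l$ and any $l+1$ of its points span a simplex with volume within a factor $C_0$ of $\delta_1\cdots\delta_l$.

By the Cauchy–Binet formula, the squared volume of such a simplex is a constant times

$$\sum_{|T|=l}\det[\mathbf 1,V_T]^2\prod_{j\in T}\sigma_j^2,$$

where the columns in $T$ and the rows of the vertices are used. The determinant with $T=\{1,\dots,l\}$ is almost surely nonzero. So, for large $C_0$, a standard normal set with $\sigma_l\in[\delta_l/2,\delta_l]$ is good with conditional probability at least $1/2$. Requiring also that its mean lie in a small ball inside $E_1$, where $q$ is bounded below, we see that a set is good under $P$ with probability at least $P_m/C$.

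Now fix $i$ points of a good set. Comparing volumes of simplices, any further point of a good set containing them lies within $C\delta_l$ of the affine hull of the first $l$ of them, for each $l\le\min(i,p)$. It thus lies in a box of volume $CQ_i$. Hence, given a good set, another set sharing $i$ points with it is good with probability at most $CQ_i\cdots Q_{m-1}=CP_m/P_i$.

The number $U$ of good sets in a block of $n_1=[n/\log^3n]$ observations therefore satisfies

$$\frac{\operatorname{Var}U}{(EU)^2}\le C\sum_{i=1}^m\frac1{n_1^iP_i}.$$

The $Q_i$ are nonincreasing and at most 1, so $P_i\ge P_m^{i/m}$. By hypothesis $n_1^mP_m\to\infty$, and the bound tends to zero. Each block thus contains a good set w.h.p. By Markov's inequality, w.h.p. at least half of the blocks do. $\square$

Write $K_t=\partial K/\partial t$.

LEMMA A.7. *Fix $s,t,\tau>0$. Suppose that either all $a_l=1/p$, or $0<a_1<\dots<a_p$ and $\sum a_l=1$. Assume that*

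$$\kappa:=\tau w\,\big(tK_t(s,t)-K(s,t)\big)<N(a).$$

*Then, for every $\varepsilon>0$, w.h.p. there are $\log^2n$ disjoint sets $S$ of at most $C\log n$ observations, each with a density $\varphi$ such that*

$$\Gamma(S,\varphi)\ge\big[\tau\big(wK_t(s,t)-e^s\big)-\varepsilon\big]\log n.$$

*Here $\varphi$ has volume $v_n=\tau\log n/(nh_*)$ and axes $n^{-a_l+o(1)}$, and it is spherical in the first case.*

PROOF. Let $\eta<a_1$ be small. Choose a closed cube in the interior of $E_1$, so near the boundary that $h\le e^\eta h_*$ on it. There $q\ge(1+\eta')q_1$ for some $\eta'>0$. By Poissonizing and thinning, we may assume that the sample contains a Poisson process of intensity $nq_1=nwh_*$ on the cube. Divide the cube into at least $n^{p\eta}/C$ subcubes of side $n^{-\eta}$.

For $\varphi=f(\cdot;\mu,\Sigma)$ of volume $v_n$, put

$$U_\varphi(x)=\big(s-\tfrac12(x-\mu)'\Sigma^{-1}(x-\mu)\big)_+.$$

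Fix $\delta>0$. We claim that each subcube contains the supports of $n^{N(a)-p\eta-o(1)}$ such functions, with the required axes, any two of which overlap in volume at most $\delta v_n$.

In the spherical case $N(a)=1$, and disjoint balls suffice. In the other case, consider the densities with center in the middle half of the subcube and with $\sigma_ln^{a_l}(\log n)^{-1/p}\in[1,2]$. They have $\lambda$-measure $n^{N(a)-p\eta+o(1)}$. Rescale each of them, by a bounded factor, to volume $v_n$, and select a maximal family with the required overlaps.

Suppose that two supports overlap in more than $\delta v_n$, and map the first affinely onto the unit ball. The shortest axis of the second is then bounded below. Since its volume is fixed, its longest axis and its center are bounded. So each member of the family excludes a set of $\lambda$-measure at most a constant depending on $\delta$. This proves the claim.

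Let $Y_\varphi$ be the sum of $U_\varphi$ over the Poisson points. By (3.1),

$$L_\varphi=\exp\{tY_\varphi-\tau wK(s,t)\log n\}$$

has mean one. Under the law with density $L_\varphi$, the intensity is multiplied by $e^{tU_\varphi}$. So $Y_\varphi$ has mean $\tau wK_t\log n$ and variance $O(\log n)$. Let $A_\varphi$ be the event that $|Y_\varphi-\tau wK_t\log n|\le\eta\log n$ and that the support contains at most $C\log n$ Poisson points. Put $\xi_\varphi=L_\varphi1_{A_\varphi}$. Then $E\xi_\varphi\to1$ and $\xi_\varphi\le n^{\kappa+t\eta}$. For distinct members of the family,

$$E\xi_\varphi\xi_{\varphi'}\le EL_\varphi L_{\varphi'}=\exp\Big\{nq_1\int(e^{tU_\varphi}-1)(e^{tU_{\varphi'}}-1)\Big\}\le n^{C_1\delta},$$

where $C_1$ does not depend on $\delta$ or $\eta$.

For small $\eta$, the family has more than $n^{\kappa+t\eta}$ members. The Cauchy–Schwarz inequality, applied to $\sum\xi_\varphi$, shows that some $A_\varphi$ occurs in a given subcube with probability at least $n^{-C_1\delta}/3$. Choose $\delta$ with $C_1\delta<p\eta/2$. The subcubes are independent, so w.h.p. this happens in at least $\log^2n$ of them.

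On $A_\varphi$, let $S$ consist of the $m$ Poisson points in the support, and put $\nu=\tau e^s\log n$. There $\log(\nu\varphi/(nh_*))=U_\varphi$. Since $m\log(m/\nu)-m\ge-\nu$, we obtain $\Gamma(S,\varphi)\ge Y_\varphi-\eta m-\nu$. This is the required bound when $\eta$ is small. $\square$

**A.4. The main results.** The function $K(s,t)$ is strictly convex and grows exponentially in $t$. The maximizer $t(s)$ in the definition of $J(s)$ is therefore unique, and it is bounded for $s$ in compact subsets of $(0,\infty)$. It is positive because $J(s)>0$.

PROOF OF PROPOSITION 2. Suppose first that $c_n=O(c_n^*)$, and let $G$ be a nonempty spare group with $m$ points. Since $M_n\ge M-o(1)$, all the axes of $\varphi_G$ are at least $(\log n/n)^{1/p}/C$. Lemma A.4(i) gives

$$-o(m)\le\Gamma(G)\le m\Big[\log\frac{m}{nh_*v(\varphi_G)}-1\Big].$$

Hence $nh_*v(\varphi_G)\le m\le C\log n$. It follows that $m$ is of order $\log n$ and that all the axes are of order $(\log n/n)^{1/p}$. This proves the last assertion in (ii).

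(i) By the definition of $c_n^*$, there is now a fixed $\tau>1/I$ with $nh_*v(\varphi_G)\ge\tau\log n$. Let $\mathcal F'$ be the class of densities that satisfy this inequality, have center bounded by $C\sqrt{\log n}$, and have axes within a factor $C$ of $(\log n/n)^{1/p}$. Then $\lambda(\mathcal F')\le n^{1+o(1)}$.

Fix $\varepsilon<1/4$. Call $\varphi\in\mathcal F'$ *bad* if some set of $m\le C\log n$ points, $m\ge1$, has $\Gamma(S,\varphi)\ge-2\varepsilon m$. If $G$ exists, then all of $V_\varepsilon(\varphi_G)$ is bad, by (A.7). It thus suffices to show that the expected $\lambda$-measure of the bad densities tends to zero.

Fix $\varphi\in\mathcal F'$ and $m$. Let $\bar h$ be the minimum of $h$ on the ellipsoid $\{m\varphi\ge nh_*\}$, and define $s$ by $e^s=m/(n\bar h\,v(\varphi))\le C$. If the ellipsoid is empty or $s<1/2$, every score is at most $-m/2$, and $m$ cannot make $\varphi$ bad.

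Otherwise, note that $q\le wh$ everywhere, by (A.1), and that the diameter of the ellipsoid tends to zero. So $q\le(1+o(1))w\bar h$ on it. Chernoff's bound with $t=t(s)$ gives, uniformly in $\varphi$ and $m$,

$$\log P\big(Z(m,\varphi)\ge-2\varepsilon m\big)\le n\bar h\,v(\varphi)\big[(1+o(1))wK(s,t)-(1-2\varepsilon)te^s\big]\le-(I-C\varepsilon)\tau\log n.$$

Choose $\varepsilon$ so that $(I-C\varepsilon)\tau>1$. Summing over $m$ and integrating over $\mathcal F'$ proves (i).

(ii) Choose $\tau<1/I$ and $\eta>0$ so that the spherical density of volume $\tau\log n/(nh_*)$ has variance at least $(1+\eta)M/c_n$ for large $n$. We check that it is admissible in Lemma A.4(ii). Along a subsequence, $c_n=n^{2b+o(1)}$ with $b\ge1/p$.

If $b>1/p$, the bound $M_n'\le C\log n$ suffices. If $b=1/p$, consider any nonempty spare group of the solution with $k-1$ groups. All its axes are at least $n^{-1/p-o(1)}$, and by (A.6) and Lemma A.4(i) their product is at most $n^{-1+o(1)}$. So they all tend to zero, and $M_n'\to M$.

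Now choose $s$ with $\tau J(s)<1$. At $t=t(s)$ we have $wK_t=e^s$ and $w(tK_t-K)=J(s)$. For a slightly larger $t$, we have $wK_t>e^s$ and still $\kappa<1$. Lemmas A.7 and A.4(ii) give $\Delta_n\ge\log n/C$. A solution with an empty group would imply $\Delta_n=0$. $\square$

PROOF OF PROPOSITION 3. The coefficients of $N$ are strictly increasing. Hence, among vectors with $0\le a_l\le b$ and $\sum a_l=b(p-d)$,

$$N(a)\le b\psi(d),\quad\text{with equality only for }a=a(d).\tag{A.8}$$

Also, $\sum_{l=m}^p(m+p-2l)=0$. So, if $a_l=b$ for all $l\ge m$, then

$$\sum_{l\le\min(m-1,p)}(m+p-2l)a_l\le m\iff m\Big(\sum_la_l-1\Big)\le N(a).\tag{A.9}$$

*Lower bound.* Let $m$ be finite. If $m\le p$, the inequality defining $d_m$ holds at $d=m-1$, so $d_m\le m-1$. Therefore $a_l(d_m)=b$ for $l\ge m$, and $a(d_m)$ satisfies (A.9). For small $\eta$, Lemma A.6(ii) applies to the exponents $(1-\eta)a_l(d_m)+\eta^2l$. (For $m=1$ any observations will do.) Fit the resulting sets with eigenvalues truncated from below at $M_n'/c_n$. Formula (A.6) holds for these fits too. By Lemma A.4(ii), and letting $\eta\to0$, we get $\Delta_n\ge(\gamma_m-o(1))\log n$.

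For $m=\infty$, use Lemma A.7 with $s=s_1$ and $t=\rho$. Lemma A.1 and the envelope theorem give

$$wK(s_1,\rho)=\rho e^{s_1},\qquad wK_t(s_1,\rho)=(1+\beta)e^{s_1}.$$

Thus $\kappa=\tau\rho\beta e^{s_1}$, and the score obtained is at least $(\kappa/\rho-\varepsilon)\log n$. Since $b>1/p$, we can approximate $a(d_\infty)$ by strictly increasing vectors in $(0,b)^p$ with sum one. The corresponding densities are admissible in Lemma A.4(ii). Choosing $\tau$ so that $\kappa$ is just below $N(a)$ gives $\Delta_n\ge(\gamma_\infty-o(1))\log n$.

Hence $\Delta_n\ge(\gamma-o(1))\log n$. In particular, all the spare groups are nonempty.

*Upper bound.* Let $G$ be a spare group with $m$ points. By Proposition 1 and Lemmas A.3 and A.5, we can pass to a subsequence along which

$$\frac{\Gamma(G)}{\log n}\to\gamma',\qquad \frac m{\log n}\to y,\qquad -\frac{\log\sigma_l(\varphi_G)}{\log n}\to a_l\in[0,b],$$

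with $\gamma'$ and $y$ finite, and along which $m$ is constant or tends to infinity. Define $d$ by $\sum a_l=b(p-d)$. Lemma A.4(i) and the lower bound give

$$\gamma'\ge\limsup\Delta_n/\log n\ge\gamma.$$

Suppose that $m$ is constant. Then $a_l=b$ for $l\ge m$, and $\gamma'=m(b(p-d)-1)$ by (A.6). Truncation from below only increases the axes, so Lemma A.6(i) gives the left inequality in (A.9). (It is trivial for $m=1$.) Therefore

$$\gamma'=m(b(p-d)-1)\le N(a)\le b\psi(d).$$

This implies $d\ge d_m$ and $\gamma'\le\gamma_m$. Hence $\gamma'=\gamma$, $m\in\mathcal M$ and $d=d_m$. If $d_m=0$, all the $a_l$ equal $b$. If $d_m>0$, the inequality defining $d_m$ is an equality, so $N(a)=b\psi(d_m)$. In both cases $a=a(d_m)$, by (A.8).

Suppose that $m\to\infty$. Dividing (A.6) by $m\log n$ gives $\sum a_l=1$, that is, $d=d_\infty$. Lemma A.5 yields

$$t\gamma'\le N(a)+y\Lambda(t)$$

for a dense set of $t$ near $\rho$, and so for all such $t$. At $t=\rho$, this gives

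$$\rho\gamma'\le N(a)\le b\psi(d_\infty)=\rho\gamma_\infty\le\rho\gamma.$$

All these inequalities are equalities. Thus $\gamma'=\gamma$, $\infty\in\mathcal M$ and $a=a(d_\infty)$. Finally, $(t-\rho)\gamma\le y\Lambda(t)$ on both sides of $\rho$, and $\Lambda(\rho)=0$. This forces $\gamma=y\Lambda'(\rho)=y\beta$.

Every subsequence has a further subsequence with the stated limits, and the proof is complete. $\square$

## REFERENCES

[1] Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51** 2402–2425.

[2] Cerioli, A., García-Escudero, L. A., Mayo-Iscar, A. and Riani, M. (2018). Finding the number of normal groups in model-based clustering via constrained likelihoods. *J. Comput. Graph. Statist.* **27** 404–416.

[3] Croux, C. and Haesbroeck, G. (1999). Influence function and efficiency of the minimum covariance determinant scatter matrix estimator. *J. Multivariate Anal.* **71** 161–190.

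[4] Day, N. E. (1969). Estimating the components of a mixture of normal distributions. *Biometrika* **56** 463–474.

[5] Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23** 103–111.

[6] Fritz, H., García-Escudero, L. A. and Mayo-Iscar, A. (2013). A fast algorithm for robust constrained clustering. *Comput. Statist. Data Anal.* **61** 124–136.

[7] Gallegos, M. T. and Ritter, G. (2013). Strong consistency of $k$-parameters clustering. *J. Multivariate Anal.* **117** 14–31.

[8] García-Escudero, L. A., Gordaliza, A., Greselin, F., Ingrassia, S. and Mayo-Iscar, A. (2018). Eigenvalues and constraints in mixture modeling: Geometric and computational issues. *Adv. Data Anal. Classif.* **12** 203–233.

[9] García-Escudero, L. A., Gordaliza, A., Matrán, C. and Mayo-Iscar, A. (2008). A general trimming approach to robust cluster analysis. *Ann. Statist.* **36** 1324–1345.

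[10] García-Escudero, L. A., Gordaliza, A., Matrán, C. and Mayo-Iscar, A. (2011). Exploring the number of groups in robust model-based clustering. *Stat. Comput.* **21** 585–599.

[11] García-Escudero, L. A., Gordaliza, A., Matrán, C. and Mayo-Iscar, A. (2015). Avoiding spurious local maximizers in mixture modeling. *Stat. Comput.* **25** 619–633.

[12] García-Escudero, L. A., Hennig, C., Mayo-Iscar, A., Morelli, G. and Riani, M. (2023). Choice of trimming proportion and number of clusters in robust clustering based on trimming. arXiv:2309.08468.

[13] Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* **13** 795–800.

[14] Karlin, S. and Altschul, S. F. (1990). Methods for assessing the statistical significance of molecular sequence features by using general scoring schemes. *Proc. Natl. Acad. Sci. USA* **87** 2264–2268.

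[15] Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.

[16] Tabor, J. and Spurek, P. (2014). Cross-entropy clustering. *Pattern Recognition* **47** 3046–3059.

[17] Tanaka, K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. *Scand. J. Statist.* **36** 171–184.

[18] van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* **16** 1793–1861.

[19] Zheng, L. and Tse, D. N. C. (2003). Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels. *IEEE Trans. Inform. Theory* **49** 1073–1096.
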